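\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mix}{\operatorname{Mix}}
\newcommand{\ran}{\operatorname{range}}

\begin{document}
\title{Distributed Principal Subspace Analysis at the Optimal Communication Rate: Algorithm, Analysis, and Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
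Principal Subspace Analysis (PSA) is a basic tool for dimensionality reduction, and it must often be applied to samples that are spread over a network with no central server. This paper asks how many rounds of communication that takes. Let $\Delta$ be the relative eigengap, $\eps$ the target accuracy, $\tau$ the number of rounds needed to halve the disagreement among the $N$ nodes, and $\kappa$ the size of the local covariance matrices relative to the $r$th global eigenvalue. The best previous bounds are of order $\tau\Delta^{-1}\log\frac{\kappa}{\Delta}\log\frac1\eps$ and $\tau\Delta^{-1/2}\log\frac{\kappa}{\Delta\eps}\log\frac1\eps$. We make three contributions. First, we give an algorithm that finds the $r$-dimensional principal subspace in $\R^d$ from a random start in $\cO(\tau\Delta^{-1/2}\log\kappa\,\log\frac{d}{\Delta\eps}+\tau\log^2N)$ rounds. It sends one $d\times r$ matrix per link and round, and it also works on time-varying networks. Second, we prove that the first term, including its factor $\log\kappa$, is optimal in high dimension among algorithms built from local matrix--vector products and linear combinations. Third, we show that on a fixed undirected network the one spectral threshold the algorithm needs can be computed at a cost independent of $\eps$.
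\end{abstract}

\section{Introduction}\label{sec:intro}
High-dimensional data are usually compressed before they are stored or analyzed, and the standard linear way to do this is to project them onto the leading eigenspace of their covariance matrix. Finding that eigenspace is the task of Principal Subspace Analysis (PSA). When many devices collect the samples, no device knows the covariance matrix. The devices must then cooperate through messages to their neighbors, and these messages tend to dominate the cost of the computation.

Formally, each of $N$ nodes holds a positive semidefinite matrix $M_i\in\R^{d\times d}$. The average $M$ of these matrices has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and every node wants the span of the top $r$ eigenvectors to accuracy $\eps$. Three further quantities govern the difficulty of the problem: the relative eigengap $\Delta\approx1-\lambda_{r+1}/\lambda_r$, the ratio $\kappa\approx\max_i\|M_i\|/\lambda_r$, and the number $\tau$ of rounds in which the network can halve its disagreement. Centralized Krylov methods need about $\Delta^{-1/2}\log(d/\eps)$ products with $M$. We show that each such product can be replaced by $\cO(\tau\log\kappa)$ rounds on average, however small $\Delta$ and $\eps$ are, and that this cannot be improved.

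\subsection{Relationship to Prior Work}
Power and orthogonal iterations with an inner consensus loop were studied in \cite{kempe,raja,wai}. Our starting point is the main theorem of Gang, Xiang and Bajwa \cite[Theorem~1]{gang}, which proves linear convergence of their algorithms S-DOT and SA-DOT for every $r$, assuming a gap only between $\lambda_r$ and $\lambda_{r+1}$. It calls for $T_o\approx\Delta^{-1}\log(1/\eps)$ outer iterations, and for a number of consensus steps per iteration that is itself proportional to $T_o$.

Two other algorithms have the best bounds known to us. DeEPCA, by Ye and Zhang \cite{deepca}, uses subspace tracking to make the inner loop independent of $\eps$, but it is not accelerated. ADePM, by Agui\'e, Even and Massouli\'e \cite{aguie}, adds momentum \cite{xu} and needs only $\Delta^{-1/2}\log(1/\eps)$ iterations, but its inner loop grows with both $1/\eps$ and $1/\Delta$. Table~\ref{tab:rates} lists the resulting costs. It is also shown in \cite{aguie} that, against adversarial errors, the momentum method needs every product to a relative accuracy of order $\Delta$ or better. Inserting tracking into that analysis would therefore still leave a factor $\log(1/\Delta)$. To remove it, we use the fact that consensus errors are not adversarial.

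\begin{table}[h]
\centering
\caption{Order of the number of rounds for accuracy $\eps\le\Delta/d$, with the same averaging routine in all methods. Logarithms of $N$ and of the initial angle are omitted. Rows 2--4 follow the comparison in \cite{aguie}, and $\alpha\beta\ge1$ is a data-dependent constant of \cite{gang}.}
\label{tab:rates}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}\hline
S-DOT, SA-DOT \cite{gang} & $\tau\,\Delta^{-2}\log(3\sqrt r\alpha\beta)\,\log^2(1/\eps)$\\
DePM \cite{wai} & $\tau\,\Delta^{-1}\log(\kappa/(\Delta\eps))\,\log(1/\eps)$\\
DeEPCA \cite{deepca} & $\tau\,\Delta^{-1}\log(\kappa/\Delta)\,\log(1/\eps)$\\
ADePM \cite{aguie} & $\tau\,\Delta^{-1/2}\log(\kappa/(\Delta\eps))\,\log(1/\eps)$\\ \hline
Theorem~\ref{thm:main} (upper bound) & $\tau\,\Delta^{-1/2}\log\kappa\,\log(1/\eps)$\\
Theorem~\ref{thm:lower} (lower bound) & $\tau\,\Delta^{-1/2}\log\kappa\,\log(1/\eps)$\\ \hline
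\end{tabular}
\end{table}

For strongly convex problems, matching bounds on communication are known \cite{arjevani,scaman,kovalev}; see \cite{yarmoshik} for a lower bound with nonuniformly convex local objectives. These results do not cover PSA, which is nonconvex. For centralized PSA, a matrix--vector lower bound of order $\Delta^{-1/2}\log d$ is proved in \cite{simchowitz}.

Several of our tools are borrowed. The extrapolation step is Nesterov's \cite{nesterov}. Tracking an average through higher-order differences goes back to Zhu and Mart\'inez \cite{zhu}. Small-gain arguments in exponentially weighted norms were applied to gradient tracking in \cite{nedic}, and control-theoretic arguments to momentum methods in \cite{lessard}. Our corrections to the local matrices are control variates in the spirit of \cite{svrg,deepca}, and SA-DOT \cite{gang} already varies the consensus depth over time. The lower bound combines the splitting of an instance between two distant sets of nodes \cite{arjevani,scaman} with eigenvalues of high multiplicity at Chebyshev points \cite{bakshi}.

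\subsection{Our Contributions}
The contributions of this paper are i) an algorithm, \emph{Tracked Accelerated Subspace Iteration} (TASI), with the guarantee of Theorem~\ref{thm:main}, ii) the matching lower bound of Theorem~\ref{thm:lower}, and iii) a procedure that finds the momentum threshold (Proposition~\ref{prop:cal}), which the guarantee in \cite{aguie} takes as given. In the terms of Table~\ref{tab:rates}, TASI saves a factor $\Delta^{-1/2}\log(\kappa/\Delta)/\log\kappa$ over DeEPCA and a factor $\log(\kappa/(\Delta\eps))/\log\kappa$ over ADePM. As in \cite{gang}, the top $r$ eigenvalues need not be distinct, and the error is measured in operator norm at every node.

\subsection{Notation and Organization}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_r$ for the $r$th largest singular value, and $\cT_n$ for the Chebyshev polynomial of degree $n$. A \emph{family} $X=(X_i)_{i\le N}$ consists of one matrix per node. Its mean is $\bar X$, its disagreement is $X^\circ:=(X_i-\bar X)_i$, and its norm is
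\[
\|X\|:=\max_{\|z\|=1}\Big(\frac1N\sum_{i=1}^N\|X_iz\|^2\Big)^{1/2}.
\]
A single matrix is identified with a constant family, and families are multiplied node by node. For any single matrix $Y$,
\begin{equation}\label{eq:facts}
\|\bar X\|\le\|X\|,\qquad \|X^\circ\|\le\|X-Y\|,\qquad \|X_i\|\le\sqrt N\|X\|,\qquad \|BX\|\le\max_i\|B_i\|\,\|X\|.
\end{equation}
The notation $\cO(\cdot)$ hides only absolute constants.

Section~\ref{sec:form} formulates the problem and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:analysis} states and discusses the results, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}
The data are partitioned by samples among $N\ge2$ nodes. Node $i$ can multiply vectors by its suitably weighted covariance matrix $M_i\succeq0$, and $M=\frac1N\sum_iM_i$. Let $U\in\R^{d\times r}$, $r<d$, consist of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$. Each node must output $\widehat Q_i\in\R^{d\times r}$ with orthonormal columns such that
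\begin{equation}\label{eq:goal}
\|UU^\tT-\widehat Q_i\widehat Q_i^\tT\|\le\eps .
\end{equation}

\begin{assumption}\label{as:data}
The nodes know $\lambda>0$, $\Delta\in(0,\frac12]$ and $\kappa\ge2$ such that $\lambda_r\ge\lambda$, $\lambda_{r+1}\le(1-\Delta)\lambda$, and $\|M_i\|\le\kappa\lambda$ for all $i$.
\end{assumption}

In one \emph{round}, each node may send one $d\times r$ matrix to its neighbors. Let $J:=\frac1N\mathbf 1\mathbf 1^\tT$.

\begin{assumption}\label{as:net}
In any $\tau$ consecutive rounds the network can map a family $X$ to $(\sum_jP_{ij}X_j)_i$, where $P\mathbf 1=P^\tT\mathbf 1=\mathbf 1$ and $\|P-J\|\le\frac12$. The matrix $P$ may change with time, but it does not depend on the random choices of the algorithm. The nodes know $\tau$ and $N$.
\end{assumption}

For a fixed symmetric doubly stochastic weight matrix $W$ with $\|W-J\|\le1-\rho$, Chebyshev acceleration \cite{scaman}, that is, $P=\cT_\tau(\frac{W}{1-\rho})/\cT_\tau(\frac1{1-\rho})$, gives $\tau=\cO(\rho^{-1/2})$. For directed or time-varying doubly stochastic weights with $\|W_t-J\|\le1-\rho$, plain averaging gives $\tau=\lceil1/\rho\rceil$.

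Let $\Mix_\mu$ denote $\lceil\log_2(1/\mu)\rceil$ successive maps of this kind. It is linear, preserves the mean, and satisfies
\begin{equation}\label{eq:mix}
\|(\Mix_\mu X)^\circ\|\le\mu\|X^\circ\| .
\end{equation}
All entries of the matrix of $\Mix_{1/(2N)}$ are positive. Node~1 can therefore \emph{broadcast} a matrix $Y$ exactly in $\cO(\tau\log N)$ rounds, with one scalar attached to each message: it inputs $(Y,1)$, the other nodes input $(0,0)$, and each node divides its first output by its second.

\section{Proposed Algorithm}\label{sec:alg}
Put $A_i:=M_i/((1-\Delta)\lambda)$ and $A:=\frac1N\sum_iA_i$. Then $\|A_i\|\le2\kappa$, the top $r$ eigenvalues of $A$ are at least $1/(1-\Delta)$, and the others lie in $[0,1]$. Given a failure probability $p$, set
\begin{gather*}
\gamma:=\frac{\sqrt\Delta}{4},\qquad \omega:=\frac{\sqrt\gamma}{10},\qquad K:=10\kappa,\qquad \eta:=\frac{10^{-7}}{K^2},\qquad k_*:=\Big\lceil\frac{\ln(1/\eps)}{\ln(1/\omega)}\Big\rceil,\\
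T_k:=\Big\lceil\frac1\gamma\ln\frac{4\cdot10^4\,\Gamma_k}{\gamma^{5/2}}\Big\rceil,\qquad \mu_k:=\frac{\omega}{40}\min\Big\{1,\frac1{\sqrt N\omega^k}\Big\},
\end{gather*}
where $\Gamma_1:=(2d/p)^3$ and $\Gamma_k:=1$ for $k\ge2$. Note that $\gamma<0.18$ and $\omega<0.043$. The constants are not optimized.

\subsection{A Momentum Filter with Third-Order Tracking}
The recursion $x^t=A(2x^{t-1}-x^{t-2})$ amplifies the top $r$ eigendirections at a rate of at least $1+\sqrt\Delta$ per step, while the other directions do not grow exponentially. Algorithm~\ref{alg:filter} runs this recursion with local matrices $B_i$ whose mean is $A$. Each node records the correction $E_i^t$ that mixing has made to its local product. It predicts the next correction from the last three, so that mixing only has to remove a third difference of $E$. Third differences are small enough, at every frequency, to be absorbed by the damping of the recursion; this is inequality \eqref{eq:symbol} below. For that reason $\eta$ depends on neither $\Delta$ nor $\eps$. Deeper mixing is used only in two short windows at the ends of the run.

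\begin{algorithm}[h]
\caption{$\operatorname{Filter}(B,X^0,T)$}\label{alg:filter}
\begin{algorithmic}[1]
\State $X^{-1}\gets0$ and $E^0,E^{-1},E^{-2}\gets0$
\For{$t=1,\dots,T$}
\State $\eta_t\gets\eta\gamma^3$ if $t\le1/\gamma$ or $t\ge T-1/\gamma$; otherwise $\eta_t\gets\eta$
\State $Y_i^t\gets B_i(2X_i^{t-1}-X_i^{t-2})$
\State $X^t\gets\Mix_{\eta_t}(Y^t+3E^{t-1}-3E^{t-2}+E^{t-3})$\label{st:mix}
\State $E_i^t\gets X_i^t-Y_i^t$
\EndFor
\State \textbf{Return:} $X^T$
\end{algorithmic}
\end{algorithm}

\subsection{Restarts with Corrected Local Matrices}
One run of the filter leaves a bias proportional to $\|(B-A)U\|$. After each run, Algorithm~\ref{alg:main} adds to each $A_i$ a correction of rank at most $r$. The corrections sum to zero, and they make the local matrices nearly agree on the current estimate, so the bias shrinks together with the error. All nodes normalize against one common frame $F$, which keeps the sum of the corrections exactly zero.

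\begin{algorithm}[h]
\caption{Tracked Accelerated Subspace Iteration (TASI)}\label{alg:main}
\begin{algorithmic}[1]
\State Node 1 broadcasts a standard Gaussian $\Omega\in\R^{d\times r}$; set $Q_i^0\gets\Omega$ and $B_i^0\gets A_i$
\For{$k=1,\dots,k_*$}
\State $X\gets\Mix_{\mu_k}(\operatorname{Filter}(B^{k-1},Q^{k-1},T_k))$\label{st:filter}
\State \textbf{if} $k=1$, node 1 broadcasts an orthonormal basis $F\in\R^{d\times r}$ of $\ran X_1$
\State $Q_i^k\gets X_i(F^\tT X_i)^{-1}$
\State $Z\gets\Mix_{\mu_k}(B^{k-1}Q^k)$
\State $R_i^k\gets Z_i-A_iQ_i^k$ and $B_i^k\gets A_i+R_i^kF^\tT$ \Comment{$B_i^k$ is never formed explicitly}
\EndFor
\State $Q\gets\Mix_{1/\sqrt N}(Q^{k_*})$
\State \textbf{Return:} an orthonormal basis $\widehat Q_i$ of $\ran Q_i$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis and Discussion}\label{sec:analysis}
Randomness enters the analysis only through the following standard estimate.

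\begin{proposition}\label{prop:gauss}
Let $V\in\R^{d\times d}$ be fixed and let $\Omega\in\R^{d\times r}$ be standard Gaussian. With probability at least $1-p$, we have $\sigma_r(V\Omega)\ge(p/2d)^3\,\sigma_r(V)\|\Omega\|$.
\end{proposition}

For $y\in\R^d$ write $y_+:=UU^\tT y$ and $y_-:=y-y_+$. The \emph{defect} of a family of vectors $x$ is
\[
\delta(x):=\|\bar x_-\|+6K\|x^\circ\| .
\]
A family $X$ of $d\times r$ matrices is \emph{$\theta$-aligned} if $U^\tT\bar X$ is invertible and $\delta(Xz)\le\theta\|U^\tT\bar Xz\|$ for all $z\in\R^r$. This property is preserved by mixing and by right multiplication with a common invertible matrix. The main step of the analysis shows that the filter improves alignment.

\begin{lemma}\label{lem:filter}
Let $B_1,\dots,B_N\in\R^{d\times d}$, not necessarily symmetric, have mean $A$ and norms at most $K$.
\begin{itemize}
\item[(a)] If $\Omega$ is standard Gaussian and independent of $B$, then $\operatorname{Filter}(B,\Omega,T_1)$ is $(\omega/5)$-aligned with probability at least $1-p$.
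\item[(b)] If $X^0$ is $\theta$-aligned with $\theta\le\omega$, and $\|(B-A)U\|\le K\theta$, then $\operatorname{Filter}(B,X^0,T_2)$ is $(\omega\theta/5)$-aligned.
\end{itemize}
\end{lemma}

Both statements are proved in Appendix~\ref{app:lemma}. Induction over the restarts, carried out in Appendix~\ref{app:main}, then gives the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data} and~\ref{as:net} hold, and let $\eps,p\in(0,\frac12]$. With probability at least $1-p$, every step of Algorithm~\ref{alg:main} is well defined and \eqref{eq:goal} holds at every node. The number of rounds is
\begin{equation}\label{eq:rounds}
\cO\Big(\frac{\tau\log\kappa}{\sqrt\Delta}\,\log\frac{d}{p\Delta\eps}\;+\;\tau\log N\,\log\min\Big\{N,\frac1\eps\Big\}\Big),
\end{equation}
and node $i$ multiplies $M_i$ by a $d\times r$ matrix $\cO\big(\Delta^{-1/2}\log\frac d{p\Delta\eps}\big)$ times.
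\end{theorem}

\subsection{Computation Complexity and Communication Cost}
The number of local products in Theorem~\ref{thm:main} depends on neither the network nor $\kappa$. Apart from mixing, each product comes with $\cO(dr^2)$ further operations, and a node stores $\cO(dr)$ numbers besides its data. The second term of \eqref{eq:rounds} is a start-up cost of at most $\cO(\tau\log^2N)$.

To show that the first term is optimal, we use a span model like those of \cite{arjevani,scaman}. Let $\Omega\in\R^{d\times q}$ be standard Gaussian and available to all nodes. Let $\cV_i^0$ be the smallest $M_i$-invariant subspace that contains $\ran\Omega$. Let $\cV_i^{t+1}$ be the smallest $M_i$-invariant subspace that contains $\cV_i^t$ and $\cV_j^t$ for all neighbors $j$ of $i$. A \emph{span algorithm} is any procedure whose output at node $i$ after $t$ rounds has its columns in $\cV_i^t$. The model allows arbitrary coefficients, unlimited local products, and any number of vectors per message. It contains every algorithm in Table~\ref{tab:rates} when started from a uniformly random subspace.

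\begin{theorem}\label{thm:lower}
There are absolute constants $c,d_0>0$ with the following property. Let $\rho\in(0,\frac1{128}]$, $\kappa\ge6$, $\Delta\in(0,\frac14]$, $\eps\in(0,\frac12]$ and $d\ge d_0$, and suppose that $r\le q\le d^{1/4}$ and $\Delta^{-1/2}\ln(d/\eps)\le d^{1/4}$. Then there exist a fixed graph on $N\le\kappa/\sqrt\rho$ nodes, a symmetric doubly stochastic weight matrix $W$ on it with $\|W-J\|\le1-\rho$, and matrices $M_i\succeq0$ satisfying Assumption~\ref{as:data}, such that with probability at least $0.9$ no span algorithm achieves \eqref{eq:goal} at any node in fewer than
\[
c\,\frac{\log\kappa}{\sqrt{\rho\Delta}}\,\log\frac d\eps
\]
rounds.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In this setting one can take $\tau=\cO(\rho^{-1/2})$, and $\Delta\ge d^{-1/2}$. For constant $p$, the lower bound therefore matches the first term of \eqref{eq:rounds} in $\rho$, $\Delta$, $\kappa$, $d$ and $\eps$ simultaneously.

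\subsection{Finding the Threshold}
Assumption~\ref{as:data} asks for the location $\lambda$ of the gap, as does the choice of momentum in \cite{aguie}. On a fixed undirected network, bounds on the sizes of the gap and of the data are enough. The following is proved in Appendix~\ref{app:cal}.

\begin{proposition}\label{prop:cal}
Suppose that Assumption~\ref{as:net} holds with one fixed symmetric $P$. Suppose the nodes know $L$, $\kappa\ge2$ and $\Delta\in(0,\frac12]$ with $\|M_i\|\le L\le\kappa\lambda_r$, $L>0$ and $\lambda_{r+1}\le(1-\Delta)\lambda_r$. Then in $\cO\big(\tau\Delta^{-1/2}\log^3\frac{N\kappa d}{p\Delta}\big)$ rounds they can agree on a number $\lambda$ such that, with probability at least $1-p$, Assumption~\ref{as:data} holds with parameters $(\lambda,\Delta/2,2\kappa)$.
\end{proposition}

\begin{remark}
The results have the following limits. They assume exact arithmetic, like the other bounds in Table~\ref{tab:rates}; for $r>1$ the blocks inside a run of the filter can become badly conditioned, and we make no claim about finite precision. Theorem~\ref{thm:main} uses a random start. Theorem~\ref{thm:lower} covers only span algorithms and is a worst case over graphs. On a particular fixed graph of small diameter, exact aggregation along a spanning tree can be faster than \eqref{eq:rounds}.
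\end{remark}

\section{Conclusion}\label{sec:conc}
For sample-wise partitioned data, we have shown that each additional digit of the principal subspace costs $\cO(\tau\Delta^{-1/2}\log\kappa)$ rounds, and that span algorithms cannot do better in the worst case. We do not know whether the start-up cost $\tau\log^2N$ can be reduced to $\tau\log N$. A finite-precision analysis, an experimental study, and the case of feature-wise partitioned data are also left open.

\appendices
\section{Proofs of Proposition~\ref{prop:gauss} and Lemma~\ref{lem:filter}}\label{app:lemma}
\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $V_r$ consist of the top $r$ right singular vectors of $V$. Then $C:=V_r^\tT\Omega$ is an $r\times r$ standard Gaussian matrix and $\sigma_r(V\Omega)\ge\sigma_r(V)\sigma_r(C)$. We have $\|C^{-1}\|_F^2=\sum_jh_j^{-2}$, where $h_j$ is the distance from column $j$ of $C$ to the span of the other columns. Each $h_j$ is distributed as $|\mathcal N(0,1)|$. With probability at least $1-p/2$, all $h_j$ are therefore at least $p/(2r)$, and then $\sigma_r(C)\ge p/(2r^{3/2})$. By Markov's inequality, $\|\Omega\|^2\le2dr/p$ with probability at least $1-p/2$. On both events $\|\Omega\|/\sigma_r(C)\le(2d/p)^3$.
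\end{proof}

We turn to Lemma~\ref{lem:filter}. The filter acts linearly and identically on each column, so we study it on an arbitrary family of vectors $x^0$, with iterates $x^t,y^t,e^t$. Put $D:=B-A$. For a single vector $y$ we have $Dy=(By)^\circ$, so $\|Dy\|\le K\|y\|$. Fix $\zeta\in[0,1]$ with $\|DU\|\le K\zeta$. The value $\zeta=1$ is always allowed.

For a sequence $h=(h^t)_{t\in\mathbb Z}$ define
\[
(\nabla h)^t:=h^t-h^{t-1},\qquad(\cL h)^t:=2h^{t-1}-h^{t-2},\qquad\|h\|_\beta^2:=\sum_t\beta^{2t}\|h^t\|^2 .
\]
Throughout, $\beta$ is either $\beta_1:=1-2\gamma$ or $\beta_2:=1-\gamma$. We have $\cL=1-\nabla^2$, $\|\nabla h\|_\beta\le2\|h\|_\beta$ and $\|\cL h\|_\beta\le3\|h\|_\beta$. Let $1_0$ be the unit impulse at $t=0$.

\emph{Step 1: Mean and disagreement.}
Let $c^t:=\bar x^t$ and $o^t:=(x^t)^\circ$ for $0\le t\le T$, and let $\xi:=c^0$. Set $o^t=0$ for all other $t$, $c^t=0$ for $t<0$, and $e^t=0$ for $t\le0$. Let $n^t$ be the mean of the family $B(\cL o)^t$. The sequence $n$ is supported on $1\le t\le T+2$, and
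\begin{equation}\label{eq:n}
\|n\|_\beta\le3K\|o\|_\beta .
\end{equation}
Mixing preserves means, so by induction every $e^t$ has mean zero. For $1\le t\le T$ we have $x^t-e^t=y^t=B(\cL c+\cL o)^t$. Taking the mean and the disagreement of this identity gives
\begin{align}
c&=A\cL c+f,\qquad\text{where } f:=\xi1_0+n,\label{eq:mean}\\
e&=o-o^01_0-(B\cL o)^\circ-D\cL c.\label{eq:e}
\end{align}
Both equations also hold trivially for $t\le0$, hence for all $t\le T$. We define $c^t$ for $t>T$ by \eqref{eq:mean}.

\emph{Step 2: Separating the growing part of the mean.}
On an eigenvector of $A$ with eigenvalue $a$, recursion \eqref{eq:mean} has the symbol
\[
\chi_a(w):=1-a(2w-w^2)=1-a+a(1-w)^2 .
\]
We claim that for $|w|=\beta$,
\begin{equation}\label{eq:symbol}
|\chi_a(w)|\ge\max\Big\{\frac{\gamma^2}{16},\ \frac{|1-w|^3}{32}\Big\}.
\end{equation}
Put $y=1-w$. Then $\gamma\le\operatorname{Re}y\le|y|\le2$, and $\operatorname{Re}y\ge|y|^2/2$ because $|1-y|\le1$. So it suffices to show $|\chi_a|\ge|y|\operatorname{Re}y/16$. There are three cases.
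\begin{itemize}
\item If $0\le a\le\frac14$, then $|\chi_a|\ge1-3a\ge\frac14$.
\item If $\frac14<a\le1$, then $\chi_a=a(y-i\sigma)(y+i\sigma)$ with $\sigma=\sqrt{1/a-1}$. Both linear factors have modulus at least $\operatorname{Re}y$, and one of them has modulus at least $|y|$.
\item If $a\ge1/(1-\Delta)$, then $\chi_a=a(y-s)(y+s)$ with $s:=\sqrt{1-1/a}\in[4\gamma,1)$. Here $|y+s|\ge|y|$ and $|y-s|\ge\beta-(1-s)\ge s/2$. Hence $|y|\le3|y-s|$ and $|\chi_a|\ge|y|^2/3$.
\end{itemize}
This proves \eqref{eq:symbol}.

Let $G_a^t$ be the Laurent coefficients of $1/\chi_a$ on $|w|=\beta$. If $a\le1$, then $\chi_a$ has no zero in the open unit disc, so $G_a$ is the causal impulse response of \eqref{eq:mean}. If $a>1$, partial fractions give
\begin{equation}\label{eq:green}
G_a^t=-\frac{(1+s)^{-t-1}}{2as}\quad(t\ge0),\qquad G_a^t=-\frac{(1-s)^{-t-1}}{2as}\quad(t<0),
\end{equation}
and the causal impulse response is $G_a^t+\frac{(1-s)^{-t-1}}{2as}=G_a^t+\frac{1+s}{2s}(1-s)^{-t}$. In both cases $G_a$ is the same for $\beta_1$ and $\beta_2$.

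Let $G^t$ act as $G_a^t$ on each eigenvector of $A$, and let $S$ act as $s$ on each eigenvector in $\ran U$. Then for all $t\in\mathbb Z$,
\begin{equation}\label{eq:split}
c^t=(G*f)^t+g^t,\qquad g^t:=(I-S)^{T-t}v,
\end{equation}
where $v\in\ran U$ is defined by
\begin{equation}\label{eq:v}
(I-S)^Tv=(I+S)(2S)^{-1}\Big(\xi_++\sum_{j\ge1}(I-S)^jn_+^j\Big).
\end{equation}
The vector $v$ depends linearly on $x^0$. By Parseval's identity on $|w|=\beta$ and \eqref{eq:symbol}, every finitely supported $h$ satisfies
\begin{equation}\label{eq:gain}
\|G*h\|_\beta\le16\gamma^{-2}\|h\|_\beta,\qquad\|\nabla^3G*h\|_\beta\le32\|h\|_\beta .
\end{equation}

\emph{Step 3: Bounding the disagreement.}
Step~\ref{st:mix} of Algorithm~\ref{alg:filter} can be written as $x^t=\Mix_{\eta_t}(x^t-(\nabla^3e)^t)$. By \eqref{eq:mix}, $\|o^t\|\le\eta_t(\|o^t\|+\|(\nabla^3e)^t\|)$, so $\|o^t\|\le2\eta_t\|(\nabla^3e)^t\|$ for $1\le t\le T$. Hence
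\begin{equation}\label{eq:o}
\|o\|_\beta\le\|o^0\|+2\eta\,[\nabla^3e],\qquad\text{where }[h]^2:=\sum_{t=1}^T(\eta_t/\eta)^2\beta^{2t}\|h^t\|^2\le\|h\|_\beta^2 .
\end{equation}
By \eqref{eq:e} and \eqref{eq:split}, at times $t\le T$,
\[
\nabla^3e=\nabla^3\big(o-o^01_0-(B\cL o)^\circ\big)-D\cL\nabla^3\big(G*n+G\xi_-+G\xi_++g\big).
\]
We bound the seminorm $[\,\cdot\,]$ of each part.
\begin{itemize}
\item By \eqref{eq:n} and \eqref{eq:gain}, the terms in $o$ and $n$ contribute at most $(8+24K+288K^2)\|o\|_\beta\le320K^2\|o\|_\beta$.
\item By \eqref{eq:gain}, the term in $\xi_-$ contributes at most $96K\|\xi_-\|$.
\item Consider the term in $\xi_+$. By \eqref{eq:gain}, the times $t\le1/\gamma$ contribute at most $96K\zeta\gamma^3\|\xi_+\|$. If $t>1/\gamma$, then $t\ge6$, so only the first formula of \eqref{eq:green} is involved. On it $\nabla$ acts as multiplication by $-s$, and $\cL$ as multiplication by $1-s^2$. Since $(1+s)^{t+1}\ge\binom{t+1}2s^2$,
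\[
|(\cL\nabla^3G_a)^t|\le\tfrac12s^2(1+s)^{-t-1}\le\frac1{t(t+1)}\le\gamma^2 .
\]
As $\sum_{t\ge0}\beta^{2t}\le1/\gamma$, the whole term contributes at most $97K\zeta\gamma^{3/2}\|\xi_+\|$.
\item On $g$, the operator $\nabla$ acts as $S$ and $\cL$ acts as $I-S^2$. Put $j=T-t$. Since $\beta\ge1-s/2$, we have $((1-s)/\beta)^{2j}\le e^{-sj}$, and $\sum_{j\ge0}e^{-sj}\le2/s$. Splitting the sum at $j=1/\gamma$ gives
\[
\sum_{j=0}^{T-1}(\eta_{T-j}/\eta)^2s^6e^{-sj}\le2\gamma^6s^5+2s^5e^{-s/\gamma}\le2\gamma^6+2(5/e)^5\gamma^5\le49\gamma^5 .
\]
So this term contributes at most $7K\zeta\gamma^{5/2}\beta^T\|v\|$.
\end{itemize}
Insert these bounds in \eqref{eq:o}. Since $640K^2\eta\le\frac12$, the multiple of $\|o\|_\beta$ can be absorbed on the left, which leaves
\[
\|o\|_\beta\le2\|o^0\|+388K\eta\big(\|\xi_-\|+\zeta\gamma^{3/2}\|\xi_+\|+\zeta\gamma^{5/2}\beta^T\|v\|\big).
\]
With $\nu:=2\cdot10^{-4}\ge1164K^2\eta$, we conclude that
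\begin{equation}\label{eq:key}
\|n\|_\beta\le3K\|o\|_\beta\le\delta(x^0)+\nu\zeta\big(\gamma^{3/2}\|\xi_+\|+\gamma^{5/2}\beta^T\|v\|\big).
\end{equation}

\emph{Step 4: Growth.}
We claim that
\begin{equation}\label{eq:growth}
\delta(x^0)\le\sqrt\gamma\,\|\xi_+\|\quad\Longrightarrow\quad\beta_1^T\|v\|\ge\tfrac13\|\xi_+\| .
\end{equation}
We have $(I+S)(2S)^{-1}\succeq I$, $\|I-S\|\le1-4\gamma\le\beta_1^2$, and $\sum_{j\ge1}\beta_1^{2j}\le1/(4\gamma)$. Thus \eqref{eq:v}, the Cauchy--Schwarz inequality and \eqref{eq:key} give
\[
\beta_1^T\|v\|\ge\|(I-S)^Tv\|\ge\|\xi_+\|-\frac{\|n\|_{\beta_1}}{2\sqrt\gamma}\ge\frac{1-\gamma}2\|\xi_+\|-\frac{\gamma^2}2\beta_1^T\|v\| .
\]
Since $(1-\gamma)/(2+\gamma^2)\ge\frac13$, the claim follows.

\emph{Step 5: The output.}
By \eqref{eq:split}, $c^T_-=(G*f_-)^T$ and $c^T_+-v=(G*f_+)^T$. Apply the bound $\|h^T\|\le\beta_2^{-T}\|h\|_{\beta_2}$ to these two sequences and to $o$. With \eqref{eq:gain}, \eqref{eq:key} and $2\le\gamma^{-2}$, this gives
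\begin{align}
\delta(x^T)&\le33\gamma^{-2}\beta_2^{-T}\big(\delta(x^0)+\zeta\|\xi_+\|\big)+17\nu\zeta\sqrt\gamma\,\|v\|,\label{eq:out1}\\
\|c_+^T-v\|&\le33\gamma^{-2}\beta_2^{-T}\big(\delta(x^0)+\|\xi_+\|\big)+17\nu\sqrt\gamma\,\|v\|.\label{eq:out2}
\end{align}
Take $(k,\zeta)=(1,1)$ and $X^0=\Omega$ in case (a), and $(k,\zeta)=(2,\theta)$ in case (b). Let $T=T_k$. We show that for every $z\ne0$, the input $x^0=X^0z$ admits a number $b>0$ with
\begin{equation}\label{eq:b}
\delta(x^0)\le\zeta b,\qquad\|\xi_+\|\le b,\qquad b\le3\Gamma_k\beta_1^T\|v\| .
\end{equation}
In case (b), take $b=\|\xi_+\|$ and apply \eqref{eq:growth}. In case (a), let $V$ be the linear map $\xi\mapsto v$ on constant input families. It does not depend on $\Omega$. Constant inputs in $\ran U$ have defect zero, so $\sigma_r(V)\ge\beta_1^{-T}/3$ by \eqref{eq:growth}. On the event of Proposition~\ref{prop:gauss}, \eqref{eq:b} then holds for all $z\neq 0$ with $b=\|\Omega\|\|z\|$.

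Since $\beta_1/\beta_2\le e^{-\gamma}$, inequalities \eqref{eq:out1}--\eqref{eq:b} give $\delta(x^T)\le\zeta\vartheta\|v\|$ and $\|c_+^T-v\|\le\vartheta\|v\|$, where
\[
\vartheta:=198\,\Gamma_k\gamma^{-2}e^{-\gamma T}+17\nu\sqrt\gamma\le\frac{\sqrt\gamma}{100}=\frac\omega{10}.
\]
Hence $\|c_+^T\|\ge\|v\|/2>0$ and $\delta(x^T)\le(\omega\zeta/5)\|c_+^T\|$. As $z\ne0$ was arbitrary, $X^T$ is $(\omega\zeta/5)$-aligned. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Work on the event of Lemma~\ref{lem:filter}(a) for $B=B^0$, and put $R^0:=0$. We prove by induction on $k$ that
\begin{equation}\label{eq:ind}
\bar R^k=0,\qquad\max_i\|B_i^k\|\le K,\qquad\|(B^k-A)U\|\le K\omega^k,\qquad Q^k\text{ is $\omega^k$-aligned if }k\ge1 .
\end{equation}
The first condition implies that $B^k$ has mean $A$. The case $k=0$ follows from $\|A_i\|\le2\kappa$. Let $k\ge1$ and $\theta:=\omega^k/5$. By Lemma~\ref{lem:filter}, the output of the filter in Step~\ref{st:filter} is $\theta$-aligned.

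\emph{Normalization.} Right multiplication of $X$ by a common invertible matrix changes neither $\ran X_1$ nor $Q^k$, so we may assume $U^\tT\bar X=I$. After the mixing in Step~\ref{st:filter}, we then have
\[
\|X-U\|\le\theta,\qquad6K\|X^\circ\|\le\mu_k\theta,\qquad\|X_i-U\|\le\theta+\sqrt N\mu_k\theta\le\tfrac1{100}.
\]
In particular, every $X_i$ has rank $r$. For $k=1$ we obtain $\|(I-FF^\tT)U\|\le\|U-X_1\|\le\frac1{100}$, so $\sigma_r(F^\tT U)\ge0.99$. The frame $F$ does not change afterwards.

Consequently, for every $k$, each $Y\in\{X_i,\bar X,U\}$ satisfies $\sigma_r(F^\tT Y)\ge0.98$ and $\|Y(F^\tT Y)^{-1}\|\le1.05$. So $Q_i^k$ and $Q_*:=U(F^\tT U)^{-1}$ are well defined and have norm at most $1.05$. Because $(I-Q_i^kF^\tT)X_i=0$,
\[
Q_i^k-Y(F^\tT Y)^{-1}=(I-Q_i^kF^\tT)(X_i-Y)(F^\tT Y)^{-1}.
\]
Taking $Y=U$ and $Y=\bar X$, and using \eqref{eq:facts} and $2.05/0.98\le2.1$, we get
\begin{equation}\label{eq:Q}
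\|Q^k-Q_*\|\le2.1\theta=0.42\,\omega^k,\qquad6K\|(Q^k)^\circ\|\le2.1\theta .
\end{equation}
Now $Q_*z\in\ran U$ and $\|Q_*z\|\ge\|F^\tT Q_*z\|=\|z\|$. Hence $\delta(Q^kz)\le4.2\theta\|z\|$ and $\|U^\tT\bar Q^kz\|\ge0.98\|z\|$. So $Q^k$ is $5\theta$-aligned, as required.

\emph{The corrections.} Since $F^\tT Q_i^k=I$, we have
\[
B_i^{k-1}Q_i^k=A_iQ_i^k+R_i^{k-1},\qquad B_i^kQ_i^k=Z_i .
\]
The first identity gives $\bar Z=\frac1N\sum_iA_iQ_i^k$, so $\bar R^k=0$ and $\|\bar Z\|\le2.1\kappa$. By the induction hypothesis and \eqref{eq:Q},
\[
\|(B^{k-1}Q^k)^\circ\|\le\|B^{k-1}Q^k-AQ_*\|\le0.42K\omega^k+1.05K\omega^{k-1}\le2K\omega^{k-1}.
\]
The choice of $\mu_k$ now gives $\|Z^\circ\|\le\frac K{20}\min\{\omega^k,N^{-1/2}\}$. Therefore
\[
\|B_i^k\|\le\|A_i\|+\|Z_i\|+\|A_iQ_i^k\|\le2\kappa+\big(2.1\kappa+\tfrac K{20}\big)+2.1\kappa\le K .
\]
Finally, $U=Q_*F^\tT U$ and $\|F^\tT U\|\le1$, so
\[
\|(B^k-A)U\|\le\|(B^kQ_*)^\circ\|\le\|Z^\circ\|+K\|Q^k-Q_*\|\le K\omega^k .
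\]
This completes the proof of \eqref{eq:ind}.

\emph{Accuracy.} By \eqref{eq:Q}, $\|Q^{k_*}-Q_*\|\le0.42\eps$. After the last mixing, \eqref{eq:facts} and \eqref{eq:mix} give $\|Q_i-Q_*\|\le0.84\eps$ for every $i$. Mixing preserves the identity $F^\tT Q_i=I$, so $Q_i$ has rank $r$. The two subspaces in \eqref{eq:goal} thus have the same dimension, and
\[
\|UU^\tT-\widehat Q_i\widehat Q_i^\tT\|=\|(I-\widehat Q_i\widehat Q_i^\tT)U\|=\|(I-\widehat Q_i\widehat Q_i^\tT)(Q_*-Q_i)F^\tT U\|\le\eps .
\]

\emph{Cost.} Put $\Lambda:=\log\frac d{p\Delta\eps}$. The numbers $\log(1/\omega)$ and $\log(1/\gamma)$ are within constant factors of each other. Hence $k_*\log(1/\gamma)=\cO(\Lambda)$ and $\sum_kT_k=\cO(\Lambda/\gamma)$, which bounds the number of local products. The rounds are spent as follows.
\begin{itemize}
\item Mixing to accuracy $\eta$ at every filter step takes $\cO(\tau\gamma^{-1}\Lambda\log\kappa)$ rounds.
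\item The deeper mixing in the windows adds $\cO(k_*\tau\gamma^{-1}\log(1/\gamma))=\cO(\tau\gamma^{-1}\Lambda)$ rounds.
\item The calls to $\Mix_{\mu_k}$ take $\cO(\tau\Lambda)$ rounds, plus $\cO(\tau\log N)$ for each $k\le k_*$ with $\omega^k>N^{-1/2}$. There are $\cO(\log\min\{N,1/\eps\})$ such $k$.
\item The two broadcasts and the last mixing take $\cO(\tau\log N)$ rounds.
\end{itemize}
The sum is \eqref{eq:rounds}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use two published facts. A reversible Markov chain with conductance $\Phi$ has second largest eigenvalue at most $1-\Phi^2/2$ \cite{sinclair}. A standard Gaussian $k\times m$ matrix with $k\le m$ has smallest singular value at least $\sqrt m-\sqrt k-u$ with probability at least $1-e^{-u^2/2}$ \cite{davidson}.

\emph{The network.} Let $b:=\lfloor(128\rho)^{-1/2}\rfloor\ge1$ and $h:=\lfloor\log_2(2\kappa/3)\rfloor\ge2$. Take layers $j=-hb,\dots,hb$, where layer $j$ has $N_j:=2^{h-\lceil|j|/b\rceil}$ nodes. Then $N\le3b2^h\le2b\kappa\le\kappa/\sqrt\rho$. Join every node of layer $j$ to every node of layer $j+1$ with weight $1/(4\max\{N_j,N_{j+1}\})$, and put the remaining weight on the diagonal. The diagonal entries lie in $[\frac12,\frac78]$, so $W\succeq0$.

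On vectors that sum to zero over each layer, $W$ acts as its diagonal, with eigenvalues at most $\frac78$. On vectors that are constant on layers, it acts as a reversible chain on a path, with stationary weights $N_j$ and edge flows $\frac14\min\{N_j,N_{j+1}\}$. For $j\ge1$, the edge $(j-1,j)$ has flow $N_j/4$, while $\sum_{l\ge j}N_l\le2bN_j$. The negative side is symmetric. Applying this to each maximal interval, we see that a set of layers not containing layer $0$ has boundary flow at least $1/(8b)$ times its weight. Every cut has such a side, so $\Phi\ge1/(8b)$. Hence $\|W-J\|\le1-1/(128b^2)\le1-\rho$.

Let $S_+$ and $S_-$ consist of the outermost $b$ layers at the two ends. Each has $b$ nodes, and their distance is $\ell:=2(h-1)b+2\ge hb$.

\emph{The data.} Let $n:=\lfloor\ln(d/\eps)/(48\sqrt\Delta)\rfloor$ and $m:=\lfloor(d-2r)/(4n+4)\rfloor$. For large $d_0$ we have $n\ge1$, $n+1\le d^{1/4}$ and $m\ge d^{3/4}/5$. Define $\phi_j\in(0,\pi)$ by $\cos\phi_j=(1-2\Delta)\cos(j\pi/n)$ for $0\le j\le n$. Split $\R^d$ into a block $\R^{2\times r}$ with angle $0$, one block $\R^{2\times m}$ for each of the $2n+2$ angles $\pm\phi_j$, and a remainder. On the block with angle $\phi$, let $H_\pm$ act as left multiplication by
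\[
\begin{pmatrix}\cos\phi&\pm\sin\phi\\ \pm\sin\phi&-\cos\phi\end{pmatrix},
\]
and let $H_\pm=-I$ on the remainder. Then $H_\pm$ is symmetric and $H_\pm^2=I$.

Set $M_i:=\frac N{4b}(I+H_\pm)$ for $i\in S_\pm$, and $M_i:=0$ at all other nodes. Then $0\preceq M_i\preceq\kappa I$ and $M=\frac14(2I+H_++H_-)$. On the block with angle $\phi$, the eigenvalues of $M$ are $(1\pm\cos\phi)/2$, and on the remainder $M=0$. Thus $\lambda_r=1$, $\lambda_{r+1}=1-\Delta$, and $\ran U$ lies in the block with angle $0$.

\emph{What the nodes can reach.} Consider alternating words in $H_+$ and $H_-$. Call a word of length $j\ge1$ with leftmost letter $H_\sigma$ \emph{available} at $(i,t)$ if
\[
(j-1)\ell+\min\{\ell,\operatorname{dist}(i,S_\sigma)\}\le t .
\]
The empty word is always available. A word available at $(i,t)$ is available at time $t+1$ at $i$ and at its neighbors. For $i\in S_\sigma$, the words available at $(i,t)$ are closed under left multiplication by $H_\sigma$, after cancelling $H_\sigma^2=I$. By induction on $t$, the space $\cV_i^t$ lies in the span of the available words applied to the columns of $\Omega$. If $t<n\ell$, all these words have length at most $n$.

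\emph{Short words do not suffice.} Let $y\in\cV_i^t$ with $t<n\ell$. Let $\Omega_\phi$ be the matrix with $2q$ rows obtained by stacking the angle-$\phi$ blocks of the columns of $\Omega$. The angle-$\phi$ block of $y$ equals $\Psi(\phi)\Omega_\phi$, where $\Psi$ is a $2\times2q$ matrix of trigonometric polynomials of degree at most $n$, the same for all blocks.

The even part $(\Psi(\phi)+\Psi(-\phi))/2$ is a polynomial of degree at most $n$ in $\cos\phi$. We interpolate it at the points $\cos\phi_j$ and evaluate at $1$. The Lagrange weights alternate in sign, and $\cT_n(x/(1-2\Delta))$ takes the values $(-1)^j$ at these points. So the absolute values of the weights sum to $\cT_n(1/(1-2\Delta))$, which is at most $e^{3n\sqrt\Delta}\le(d/\eps)^{1/16}$. Therefore
\[
\|\Psi(0)\|_F\le(d/\eps)^{1/16}\max_{j,\pm}\|\Psi(\pm\phi_j)\|_F .
\]
By Markov's inequality, $\|\Omega_0\|_F^2\le40qr$ with probability at least $0.95$. For large $d_0$, with probability at least $0.95$ every $\Omega_{\pm\phi_j}$ has smallest singular value at least $\sqrt m/2$. On these two events, every such $y$ satisfies
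\[
\|y_+\|\le\sqrt{40qr}\,(d/\eps)^{1/16}\frac2{\sqrt m}\|y_-\|\le30\,(d\eps)^{-1/16}\|y_-\|\le\frac{\|y_-\|}{2\eps},
\]
again for large $d_0$. But a column $y$ of an output satisfying \eqref{eq:goal} has $\|y_-\|\le\eps$ and $\|y_+\|\ge\sqrt3/2$, which violates this inequality. So at least $n\ell\ge nhb$ rounds are needed, and $nhb\ge c(\rho\Delta)^{-1/2}\log\kappa\,\log(d/\eps)$. \qed

\section{Proof of Proposition~\ref{prop:cal}}\label{app:cal}
Let $\alpha:=\Delta/10$, and let $\Pi$ be the self-adjoint map $\Mix_{\alpha/(4\kappa)}$. Define an operator on families of vectors by $\cH x:=\Pi\big((M_i(\Pi x)_i)_i\big)$. Then $0\preceq\cH\preceq LI$, and $\cH$ differs from $x\mapsto M\bar x$ by at most $\alpha L/(2\kappa)\le\alpha\lambda_r/2$ in norm. By Weyl's inequality, its $r$th largest eigenvalue $h$ satisfies $|h-\lambda_r|\le\alpha\lambda_r/2$.

Let $\mathcal U$ be the span of its top $r$ eigenvectors. Each $x\in\mathcal U$ equals $\cH y$ for some $y$ with $\|y\|\le\|x\|/h$. Hence $\|x^\circ\|\le\frac{\alpha L}{4\kappa h}\|x\|\le\frac12\|x\|$, and so $\|\bar x\|\ge\frac12\|x\|$.

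We locate $h$ on the grid $b_j:=(1+\alpha)^jL/(2\kappa)$, $0\le j\le j_*$, where $j_*$ is the first index with $b_{j_*}\ge L$. Let $m:=\lceil\log_2j_*\rceil=\cO(\log(\kappa/\Delta))$. Choose $n=\cO(\Delta^{-1/2}\log(dm/p))$ such that $\frac14\cT_n(1+\alpha)-1\ge5(2dm/p)^3$. For a grid point $b$, let $V$ be the symmetric $d\times d$ matrix that maps a single vector $y$ to the mean of $\cT_n(\cH/b)y$.
\begin{itemize}
\item If $h\le b$, then at most $r-1$ singular values of $\cT_n(\cH/b)$ exceed $1$, so $\sigma_r(V)\le1$.
\item If $h\ge(1+\alpha)b$, then $\cT_n(\cH/b)\succeq\cT_n(1+\alpha)P_{\mathcal U}-I$, where $P_{\mathcal U}$ is the orthogonal projector onto $\mathcal U$. The compression of $P_{\mathcal U}$ to constant families has $r$ eigenvalues that are at least $\frac14$. So $\sigma_r(V)\ge5(2dm/p)^3$.
\end{itemize}
To test $b$, node 1 broadcasts a fresh Gaussian $\Omega\in\R^{d\times r}$. The nodes compute $\cT_n(\cH/b)\Omega$ by the three-term recurrence. This family has norm at most $(4\kappa)^n\|\Omega\|$. After mixing it to accuracy $(4\kappa)^{-n}/\sqrt N$, node 1 holds a matrix $Y$ with $\|Y-V\Omega\|\le\|\Omega\|$. It broadcasts ``yes'' if $\sigma_r(Y)\ge3\|\Omega\|$, and ``no'' otherwise. By Proposition~\ref{prop:gauss}, except with probability $p/m$, ``yes'' implies $h>b$ and ``no'' implies $h<(1+\alpha)b$. One test takes $\cO(n\tau\log(\kappa/\Delta)+\tau\log N)$ rounds.

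Since $b_0<h<(1+\alpha)b_{j_*}$, bisection with at most $m$ tests finds, with probability at least $1-p$, an index $j$ with $b_j<h<(1+\alpha)^2b_j$. Put $\lambda:=b_j/(1+\alpha/2)$. Then
\[
(1-\Delta/2)\lambda_r\le(1-3\alpha)\lambda_r\le\lambda\le\lambda_r .
\]
It follows that $\lambda_{r+1}\le(1-\Delta/2)^2\lambda_r\le(1-\Delta/2)\lambda$ and $L\le2\kappa\lambda$. The $m$ tests together stay within the stated number of rounds. \qed

\begin{thebibliography}{99}
\bibitem{kempe} D. Kempe and F. McSherry, ``A decentralized algorithm for spectral analysis,'' \emph{J. Comput. Syst. Sci.}, vol. 74, 2008.
\bibitem{raja} H. Raja and W. U. Bajwa, ``Cloud K-SVD: A collaborative dictionary learning algorithm for big, distributed data,'' \emph{IEEE Trans. Signal Process.}, vol. 64, 2016.
\bibitem{wai} H.-T. Wai, A. Scaglione, J. Lafond, and E. Moulines, ``Fast and privacy preserving distributed low-rank regression,'' in \emph{Proc. ICASSP}, 2017.
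\bibitem{gang} A. Gang, B. Xiang, and W. U. Bajwa, ``Distributed principal subspace analysis for partitioned big data: Algorithms, analysis, and implementation,'' arXiv:2103.06406, 2021.
\bibitem{deepca} H. Ye and T. Zhang, ``DeEPCA: Decentralized exact PCA with linear convergence rate,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.
\bibitem{aguie} P. Agui\'e, M. Even, and L. Massouli\'e, ``Improved analysis of the accelerated noisy power method with applications to decentralized PCA,'' in \emph{Proc. ICML}, 2026, arXiv:2602.03682.
\bibitem{xu} P. Xu, B. He, C. De Sa, I. Mitliagkas, and C. R\'e, ``Accelerated stochastic power iteration,'' in \emph{Proc. AISTATS}, 2018.
\bibitem{arjevani} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
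\bibitem{kovalev} D. Kovalev, A. Salim, and P. Richt\'arik, ``Optimal and practical algorithms for smooth and strongly convex decentralized optimization,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{yarmoshik} D. Yarmoshik and M. Klimenko, ``A communication complexity lower bound for nonuniformly convex consensus optimization,'' arXiv:2606.12675, 2026.
\bibitem{simchowitz} M. Simchowitz, A. El Alaoui, and B. Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' in \emph{Proc. STOC}, 2018.
\bibitem{nesterov} Y. Nesterov, ``A method of solving a convex programming problem with convergence rate $O(1/k^2)$,'' \emph{Soviet Math. Dokl.}, vol. 27, 1983.
\bibitem{zhu} M. Zhu and S. Mart\'inez, ``Discrete-time dynamic average consensus,'' \emph{Automatica}, vol. 46, 2010.
\bibitem{nedic} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol. 27, 2017.
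\bibitem{lessard} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{svrg} R. Johnson and T. Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{Proc. NeurIPS}, 2013.
\bibitem{bakshi} A. Bakshi and S. Narayanan, ``Krylov methods are (nearly) optimal for low-rank approximation,'' arXiv:2304.03191, 2023.
\bibitem{sinclair} A. Sinclair and M. Jerrum, ``Approximate counting, uniform generation and rapidly mixing Markov chains,'' \emph{Inform. Comput.}, vol. 82, 1989.
\bibitem{davidson} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. I, 2001.
\end{thebibliography}
\end{document}
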